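# Excess Demand Makes Large Exchange Markets Nearly Efficient for Conservative Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exchange market model of Zheng, Cheng, Xu and Deng, a manager sets prices and trading limits but cannot dictate trades. Agents are conservative: they judge a report by the worst state the market can reach. We ask whether this lack of authority can make the manager *more* powerful than an auctioneer, and show that it can.

For $\theta$-large markets with public endowments and known $\theta$, we give a deterministic, ex post truthful and profitable mechanism that obtains a $1-\sqrt\theta-O(\theta)$ fraction of the optimal market liquid welfare in every reachable state. The previous guarantee tends to $1/2$, and no truthful auctioneer can exceed $3/4+o(1)$. The loss $\sqrt\theta$ is optimal, including its leading constant, even among randomized and subsidized mechanisms. The same ratio is attainable in dominant strategies with a subsidy, whereas profitable dominant-strategy mechanisms cannot exceed $3/4+o(1)$. Finally, if budgets are public and agents put a known weight $\eta$ on the best reachable state, a randomized, ex post truthful and profitable mechanism obtains $1-O(\sqrt\eta+\theta^{1/7})$.

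## 1 Introduction

A market regulator usually works through prices and position limits, and leaves the trading to the participants. Zheng, Cheng, Xu and Deng [13] model this as a two-stage game among agents who hold money and a divisible resource. The agents report their valuations, and the manager assigns each of them a price and a trading interval. They then trade freely. Several final states may be possible, so both utility and welfare are evaluated in the worst one. For large markets, [13] gives a truthful and profitable mechanism whose approximation ratio for market liquid welfare approaches $1/2$.

The manager's inability to select the final state is treated there as an obstacle. Yet an auctioneer, who can select it, faces an obstacle too. The optimum gives a buyer with budget $B_i$ and valuation $v_i$ the quantity $B_i/v_i$, which decreases in $v_i$. A truthful auctioneer must use a non-decreasing allocation rule, and this conflict costs a quarter of the liquid welfare [5]. For the manager, truthfulness constrains only the quantity that a buyer is *guaranteed*. This suggests a question: can the manager beat every auctioneer by leaving the outcome undetermined?

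### 1.1 Our Contributions

We answer this question and determine the optimal loss to leading order. The parameter $\theta$ of the large market assumption bounds each agent's share of the optimal welfare and of the optimal trading volume. Throughout, valuations are positive, endowments are public, and the manager knows $\theta$.

- We give a deterministic, ex post truthful and profitable mechanism with ratio $1-\sqrt\theta-7\theta$, for $\theta\le1/36$ (Theorem 1). Budgets may be private. A subsidized version is truthful in dominant strategies. The idea is to let demand exceed supply by the largest permitted order. Each buyer may then be left with nothing, although the market as a whole suffers this shortfall only once.

- We prove that every ex post truthful mechanism loses a $(1-o(1))\sqrt\theta$ fraction of the optimum (Theorem 2). The ratio is at most $3/4+o(1)$ if the outcome is determined, or if the mechanism is both profitable and truthful in dominant strategies (Theorem 3).

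- Buyers' incentives in Theorem 1 are weak, because their worst-case utility is zero. The advantage over auctioneers survives some optimism, however. With public budgets and a known weight $\eta$ on the best reachable state, the expected ratio $1-O(\sqrt\eta+\theta^{1/7})$ is attainable ex post truthfully and profitably (Theorem 4).

For conservative agents, the results are as follows.

| Requirement | Best ratio as $\theta\to0$ |
|---|---|
| Ex post truthful and profitable | $1-(1+o(1))\sqrt\theta$ |
| Dominant strategies, subsidy allowed | $1-(1+o(1))\sqrt\theta$ |
| Dominant strategies and profitable | at most $3/4+o(1)$ |
| Truthful with a determined outcome, subsidy allowed | at most $3/4+o(1)$ |

### 1.2 Related Work

**Exchange Markets.** The model, the objective and the large market assumption come from [13]. That paper also gives a subsidized $1/2$-approximation for general markets, and shows that $1/2$ is optimal for a uniform price without trading limits. Blumrosen and Dobzinski [2] study truthful reallocation of endowments by a central authority. Our treatment of sellers follows trade reduction [8] and deferred-acceptance clocks [9]: an agent who sells cannot affect her terms.

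**Liquid Welfare.** Dobzinski and Paes Leme [5] proposed this objective. For one divisible good with public budgets, they obtained the ratio $1/2$ and ruled out ratios above $3/4$. Lu and Xiao [7] raised the guarantee to $(\sqrt5-1)/2$. Theorem 3(a), which serves as our benchmark, carries the monotonicity obstruction of [5] over to large markets.

**Ambiguity in Mechanism Design.** The idea that a designer can gain by creating ambiguity for maxmin agents is developed by Bose and Renou [3] and by Di Tillio, Kos and Messner [4]. Odahara [11] uses ambiguous payment rules to obtain exact budget balance. Worst-case reasoning about other agents' reports appears in the theory of obvious manipulations [12]. In our setting all rules are announced, and agents may know each other's reports. Only the order of trades is uncertain. The manager is also judged in the worst case, and this is the source of the loss $\sqrt\theta$.

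### 1.3 Paper Organization

Section 2 gives the model, and Section 3 determines how much excess demand to create. Section 4 presents the main mechanism. Section 5 contains the impossibility results, and Section 6 treats partly optimistic agents. Section 7 concludes.

## 2 Model

There are $n$ agents. Agent $i$ has a private valuation $v_i>0$ per unit, a budget $B_i\ge0$ and an endowment $\Gamma_i\ge0$. Endowments are public, and so are budgets unless stated otherwise. Given reports $b_i>0$, a mechanism assigns each agent an interval $[-l_i,r_i]\ni0$ and a unit price $\lambda_i\ge0$. We may take the limits to be finite, since no agent can trade more than $\sum_i\Gamma_i$. To *close the market* is to assign $[0,0]$ to everyone. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$.

**Exchange Constraints.** Trading is governed by the true types. If $v_i\ge\lambda_i$, agent $i$ has demand $d_i=\min\{r_i,B_i/\lambda_i\}$ and supply $s_i=0$, where $B_i/0=\infty$. Otherwise $d_i=0$ and $s_i=\min\{l_i,\Gamma_i\}$. Let $D=\sum_i d_i$ and $S=\sum_i s_i$. Trade stops when one side is exhausted. As in the Equilibrium-Unique Property of [13], an agent who has reached her limit counts as exhausted.

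**Definition 1 (Reachability).** A vector $x$ of net purchases is *reachable* if $-s_i\le x_i\le d_i$ for all $i$ and $\sum_i x_i^+=\sum_i x_i^-=\min\{D,S\}$.

**Agent Utility.** The *market utility* of agent $i$ is the minimum of $(v_i-\lambda_i)x_i$ over reachable $x$. It is never negative. For a randomized mechanism, we take the expectation of this minimum over the mechanism's coins.

**Definition 2 (Truthfulness).** A mechanism is *ex post truthful* if, at every profile of types, truthful reporting maximizes each agent's market utility when the others report truthfully. It is *truthful in dominant strategies* if this holds for all types and all reports of the others.

The two notions coincide for an auctioneer. Here they differ, because an agent who misreports can later decline to trade. The definition in [13] is worded as the second notion, which its sampling mechanism satisfies. Its analysis of differential pricing assumes truthful opponents, and so concerns the first.

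The distinction matters for that mechanism. Take a buyer with $(B,\Gamma)=(100,0)$ and a seller with $(B,\Gamma)=(0,1)$. When the buyer reports more than the seller and less than $100$, each faces the other's report as her price. If the seller has valuation $10$ but reports $1$, a buyer with valuation $5$ gains by reporting $11$. We therefore treat both notions.

**Definition 3 (Profitability).** A mechanism is *profitable* if $\sum_i\lambda_ix_i\ge0$ for all types, reports, coins and reachable states.

**Definition 4 (Market Liquid Welfare).** For any vector with $x_i\ge-\Gamma_i$, let
$$w_i(x_i)=v_i\Gamma_i+\min\{v_ix_i,B_i\},\qquad \mathrm{MLW}(x)=\sum_i w_i(x_i).$$
Let $\mathrm{OPT}$ be the maximum over such vectors with $\sum_i x_i=0$. The welfare of a mechanism is the expectation, over its coins, of the least $\mathrm{MLW}(x)$ reachable under truthful reports.

**Definition 5 (Large Market Assumption).** A market is *$\theta$-large* if it has an optimal distribution $x^*$, with $x_i^*\le B_i/v_i$ for all $i$ and volume $X=\sum_i(x_i^*)^+$, such that
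$$w_i(x_i^*)\le\theta\,\mathrm{OPT}\quad\text{and}\quad |x_i^*|\le\theta X\qquad\text{for all }i.$$

These are the conditions that [13] imposes on the greedy optimum. Our hard instances satisfy them for the greedy optimum as well.

## 3 Oversubscribed Markets

Let $g_i$ be the least value of $x_i^+$ over reachable states. An agent with $v_i\ge\lambda_i$ has market utility $(v_i-\lambda_i)g_i$. The quantity $g_i$ is what she would clinch in the sense of Ausubel [1].

**Lemma 1 (Guaranteed Purchase).** *We have $g_i=(d_i-(D-S)^+)^+$. In particular, $g_i=0$ whenever the other agents' total demand is at least $S$.*

*Proof.* If $D\le S$, all demand is met. Otherwise the reachable purchases are all vectors in $\prod_i[0,d_i]$ with sum $S$, and the worst one for $i$ serves her last. ∎

If demand exceeds supply by $E$ and no agent demands more than $E$, then no buyer is guaranteed anything. We need an $E$ that accommodates every optimal trade and does not depend on the reports. Define
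$$E=\max\Big\{e\ge0:\ e=\theta\sum_i\min\{\Gamma_i,e\}\Big\},\qquad \gamma_i=\min\{\Gamma_i,E\},\qquad L=\sum_i\gamma_i .$$
Thus $E=\theta L$.

**Lemma 2.** *In a $\theta$-large market, every agent satisfies $-\gamma_i\le x_i^*\le E$ and $\min\{v_iE,B_i\}\le\theta\,\mathrm{OPT}$.*

*Proof.* The continuous function $f(e)=\theta\sum_i\min\{\Gamma_i,e\}-e$ is negative for large $e$. Since $(x_i^*)^-\le\min\{\Gamma_i,\theta X\}$, we have $f(\theta X)\ge0$. Hence $E\ge\theta X$, which gives the first claim.

If $x_i^*=B_i/v_i$, then $B_i\le w_i(x_i^*)\le\theta\,\mathrm{OPT}$. Otherwise, by optimality, every agent $h$ with $\Gamma_h+x_h^*>0$ has $v_h\ge v_i$. Then $\mathrm{OPT}=\sum_hv_h(\Gamma_h+x_h^*)\ge v_iL$, so $v_iE\le\theta\,\mathrm{OPT}$. ∎

## 4 Approaching the Optimum Truthfully on Large Markets

**Theorem 1.** *Let $0<\theta\le1/36$. There are two deterministic mechanisms that, under truthful reports, obtain at least $(1-\sqrt\theta-7\theta)\,\mathrm{OPT}$ in every reachable state of every $\theta$-large market.*

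*(a) The first is ex post truthful and profitable.*

*(b) The second is truthful in dominant strategies. Under truthful reports, its subsidy in a reachable state $x$ is at most $\mathrm{MLW}(x)$.*

*Properties (a) and (b) hold in all markets, even when budgets are private.*

### 4.1 Mechanism Design

Adding excess demand to the optimal limits $B_i/v_i$ is not enough. Buyers with very high valuations have tiny limits, and a shortfall of $E$ could leave all of them empty-handed. We therefore pad their limits, using a parameter $\varepsilon\in[\sqrt\theta,1/6]$.

Prices come from a clock that moves one agent at a time, which also handles ties. Let $q=1+\theta$, and for $t\in\mathbb Z$ let
$$\tau_i(t)=q^{\lfloor (t+i)/n\rfloor}.$$
Between $t-1$ and $t$ exactly one threshold changes, and it is multiplied by $q$. Call its owner $j_t$, and put $p_t=\tau_{j_t}(t)$. Every $\tau_i(t)$ equals $p_t$ or $p_t/q$. The *order* of agent $i$ at time $t$ is
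$$
y_i(t)=\begin{cases}
-\gamma_i & b_i<\tau_i(t),\\
0&\tau_i(t)\le b_i<q\tau_i(t),\\
\min\big\{E,\ \max\{B_i/b_i,\ \varepsilon B_i/\tau_i(t)\}\big\} & b_i\ge q\tau_i(t).
\end{cases}
$$
It is non-increasing in $t$. When budgets are private, $B_i$ here is the reported budget.

**Algorithm 1 (Oversubscription Mechanism).**

1. Let $T(t)=\sum_{i\ne j_t}y_i(t)+y_{j_t}(t-1)^+$. If $E=0$, or if $T(t)<E$ for all $t$, close the market.
2. Take the largest $t$ with $T(t)\ge E$. Write $j=j_t$ and $p=p_t$.
3. Set $z_i=y_i(t)$ for $i\neq j$, and $z_j=E-\sum_{i\ne j}z_i$.
4. Give agent $i$ the interval $[-z_i^-,z_i^+]$. Set $\lambda_i=q\tau_i(t)$ if $z_i>0$ and $i\ne j$. Otherwise set $\lambda_i=\tau_i(t)$.

The *subsidized version* replaces $\lambda_i$ by $0$ whenever $z_i>0$.

Step 2 is well defined because $T(t)\le0$ for large $t$. If some budget is positive, then $T(t)\ge E$ for all sufficiently negative $t$. So the market closes only if $E=0$ or all budgets vanish. In a $\theta$-large market, either condition forces $x^*=0$, and closing is optimal.

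**Lemma 3.** *Whenever the market opens, the plan $z$ and the prices of Step 4 satisfy the following.*

1. *$\sum_i z_i=E$ and $-\gamma_i\le z_i\le E$.*
2. *If $z_i>0$, then $p\le\lambda_i\le b_i$ and $z_i\le\max\{B_i/b_i,\ q\varepsilon B_i/\lambda_i\}\le B_i/\lambda_i$.*
3. *If $z_i<0$, then $b_i<\lambda_i=\tau_i(t)\le p$.*
4. *If $b_i<p/q$ and $i\ne j$, then $z_i=-\gamma_i$.*
5. *If $b_i\ge qp$, then $z_i\ge\min\{E,\max\{B_i/b_i,\ \varepsilon B_i/p\}\}$.*

*Proof.* For $i\ne j$, the claims follow from the definition of $y_i(t)$ and $q\varepsilon\le1$. Since $\sum_iy_i(t)\le T(t+1)<E\le T(t)$, we have
$$y_j(t)<z_j\le y_j(t-1)^+ .$$
Together with $\lambda_j=\tau_j(t)=q\tau_j(t-1)$, this gives the claims for $j$. ∎

### 4.2 Market Outcomes

By Lemma 3, in both versions a truthful agent has demand $z_i^+$ and supply $z_i^-$.

**Lemma 4 (Truthfulness).** *Algorithm 1 has property (a) of Theorem 1, and its subsidized version has property (b).*

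*Proof.* Consider any report of agent $i$, possibly with a false budget. Every other agent $h$ has demand exactly $z_h^+$. In (a), this holds because $h$ is truthful. In (b), it holds whatever her type, because she pays nothing when $z_h>0$.

We show that the report gives agent $i$ either zero market utility or the same constraints as the truthful report. This is clear if the market closes or $z_i=0$.

If $z_i>0$, the others demand
$$\sum_hz_h^+-z_i\ \ge\ \sum_hz_h^+-E\ =\ \sum_hz_h^-\ \ge\ S.$$
Her market utility is zero by Lemma 1.

If $z_i<0$, then $b_i<\tau_i(t)=\lambda_i$. When $v_i\ge\tau_i(t)$, she does not trade. When $v_i<\tau_i(t)$, both her report and the truthful one give $y_i(u)=-\gamma_i$ and $y_i(u-1)^+=0$ for every $u\ge t$. The second equality uses $q\tau_i(u-1)\ge\tau_i(u)$. The two reports therefore give the same $T(u)$ for all $u\ge t$, and hence the same constraints for everyone.

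Market utility is nonnegative, so truthfulness follows.

In (a), each unit is bought for at least $p$ and sold for at most $p$, whatever the types and reports. This gives profitability. In (b), the subsidy is at most $p\sum_i x_i^+$. Under truthful reports, Lemma 3(2) gives $w_i(x_i)\ge px_i^+$ for every $i$, so the subsidy is at most $\mathrm{MLW}(x)$. ∎

### 4.3 Approximation Ratio

Assume truthful reports in a $\theta$-large market that opens. For $z_i>0$, let $\sigma_i=\min\{v_iz_i,B_i\}-pz_i$, which is nonnegative by Lemma 3(2). Put $\sigma=\sum_{i:z_i>0}\sigma_i$ and $P=pL$.

We charge the cost of padding to $\sigma$, and the main cost of the shortfall to $P$. These are essentially disjoint parts of the welfare, which is why the leading constant is $1$.

**Lemma 5 (Value of the Plan).**
$$\mathrm{MLW}(z)\ge\sigma+P/q,\tag{1}$$
$$\mathrm{OPT}\le\mathrm{MLW}(z)+3\theta P+(\varepsilon+3\varepsilon^2)\sigma.\tag{2}$$

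*Proof.* If $z_i>0$, then $w_i(z_i)\ge p(\gamma_i+z_i)+\sigma_i$. If $z_i\le0$ and $i\ne j$, then $w_i(z_i)\ge(p/q)(\gamma_i+z_i)$ by Lemma 3(4). The numbers $\gamma_i+z_i$ sum to $L+E$. If $z_j\le0$, we discard $j$, for whom $\gamma_j+z_j\le E$. Summing proves (1).

For (2), put $\delta_i=w_i(x_i^*)-w_i(z_i)-p(x_i^*-z_i)$. Then
$$\sum_i\delta_i=\mathrm{OPT}-\mathrm{MLW}(z)+pE.$$
First suppose that $z_i\le B_i/v_i$, so that $\delta_i=(v_i-p)(x_i^*-z_i)$. We apply Lemmas 2 and 3.

- If $v_i\ge qp$, then $z_i\ge\min\{E,B_i/v_i\}\ge x_i^*$, so $\delta_i\le0$.
- If $v_i<p/q$ and $i\ne j$, then $z_i=-\gamma_i\le x_i^*$, so $\delta_i\le0$.
- If $v_j<p/q$, then $z_j\le0$ and $x_j^*\ge-E$, so $\delta_j\le pE$.
- If $p/q\le v_i<qp$, then $\delta_i\le\theta p\,[(\gamma_i+x_i^*)+(\gamma_i+z_i)]$. These terms total at most $\theta p(2L+E)\le3\theta P$.

Now suppose that $z_i>B_i/v_i$. Lemma 3(2) gives $v_i\ge p$ and $pz_i\le q\varepsilon B_i$, so $\sigma_i\ge(1-q\varepsilon)B_i$. Hence
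$$\delta_i=(v_i-p)x_i^*-B_i+pz_i\le pz_i\le\frac{q\varepsilon}{1-q\varepsilon}\,\sigma_i\le(\varepsilon+3\varepsilon^2)\sigma_i,$$
where the last step uses $q\le1+\varepsilon^2$ and $\varepsilon\le1/6$. Summing over all agents proves (2). ∎

**Lemma 6 (Cost of a Shortfall).** *Let $K=p/\varepsilon+\mathrm{OPT}/L$. If $0\le a<z_i$, then $w_i(z_i)-w_i(a)\le K(z_i-a)$.*

*Proof.* By concavity, the left side is at most $\min\{v_i,B_i/z_i\}(z_i-a)$. This suffices if $v_i\le p/\varepsilon$. Otherwise $v_i\ge qp$, and Lemma 3(5) gives $z_i\ge\varepsilon B_i/p$ or $z_i=E$. In the first case, $B_i/z_i\le p/\varepsilon$. In the second, Lemma 2 gives $\min\{v_i,B_i/E\}\le\theta\,\mathrm{OPT}/E=\mathrm{OPT}/L$. ∎

**Lemma 7.** *We have $\sigma+P\le(1+2\varepsilon)\mathrm{OPT}$, and every reachable $x$ satisfies*
$$\mathrm{MLW}(z)\ge\mathrm{MLW}(x)\ge(1-\varepsilon-7\varepsilon^2)\,\mathrm{OPT}.$$

*Proof.* Demand exceeds supply by $E$, so $x$ arises from $z$ by removing $E$ units from the buyers. Thus $\mathrm{MLW}(x)\le \mathrm{MLW}(z)$. By Lemma 6 and $\theta\le\varepsilon^2$,
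$$\mathrm{MLW}(x)\ge\mathrm{MLW}(z)-KE\ge\mathrm{MLW}(z)-\varepsilon P-\varepsilon^2\mathrm{OPT}.\tag{3}$$
Since $\mathrm{MLW}(x)\le\mathrm{OPT}$, inequalities (1) and (3) give
$$\sigma+P\le\frac{1+\varepsilon^2}{1-\varepsilon-\varepsilon^2}\,\mathrm{OPT}\le(1+2\varepsilon)\,\mathrm{OPT}.$$
Then (2) and (3) give
$$\mathrm{OPT}-\mathrm{MLW}(x)\le\varepsilon^2\mathrm{OPT}+(\varepsilon+3\varepsilon^2)(\sigma+P)\le(\varepsilon+6\varepsilon^2+6\varepsilon^3)\,\mathrm{OPT}.$$
The claim follows from $\varepsilon\le1/6$. ∎

Lemmas 4 and 7, with $\varepsilon=\sqrt\theta$, prove Theorem 1.

## 5 Limits of Truthful Markets

The following bounds allow randomization and hold even with public budgets. The $o(1)$ terms depend only on $\theta$ and vanish as $\theta\to0$.

**Theorem 2.** *Every ex post truthful mechanism, whatever its subsidy, has ratio at most $1-(1-o(1))\sqrt\theta$ on $\theta$-large markets.*

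Call a mechanism *determinate* if truthful reports always leave exactly one reachable state. An *auctioneer* chooses the distribution and budget-feasible payments directly.

**Theorem 3.** *The ratio on $\theta$-large markets is at most $3/4+o(1)$ for*

*(a) every determinate ex post truthful mechanism, and every auctioneer that is truthful in expectation;*

*(b) every profitable mechanism that is truthful in dominant strategies.*

### 5.1 Hard Instances

Let $m=\lceil1/\theta\rceil$ and $k=2m+2\lceil m^{2/3}\rceil$. There are $m$ *owners* with $(v,B,\Gamma)=(1/m,0,1)$, and $k$ *bidders* with $(B,\Gamma)=(1,0)$. Independently and with equal probability, each bidder is *high*, with valuation $k$, or *low*, with valuation $1$. Let $n_{\rm hi}$ and $n_{\rm lo}$ be the sizes of the two groups. Let $x_{\rm hi},D_{\rm hi},G_{\rm hi}$ be the sums of $x_i,d_i,g_i$ over high bidders, and likewise for low bidders.

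A profile is *typical* if $n_{\rm hi},n_{\rm lo}\ge m$. Both numbers are then $m+o(m)$. By Hoeffding's inequality, a profile is typical with probability $1-\exp(-\Omega(m^{1/3}))$.

At a typical profile, the greedy optimum gives $1/k$ to each high bidder. It gives the rest of the $m$ units to low bidders, at most one each. Thus $\mathrm{OPT}=n_{\rm hi}+m-n_{\rm hi}/k$, and the market is $\theta$-large.

At every profile, every state satisfies
$$\mathrm{MLW}(x)\le\#\{i\text{ high}:x_i>0\}+\sum_{i\text{ low}}\min\{x_i,1\}+1.\tag{4}$$
Expectations below are over both the profile and the coins.

**Lemma 8.** *Every ex post truthful mechanism satisfies $\mathbb E[G_{\rm hi}]\ge(1-1/k)\,\mathbb E[G_{\rm lo}]$.*

*Proof.* Fix a bidder and the others' valuations. If she is high and truthful, her utility is at most $k$ times her expected guarantee. If she reports $1$ instead, then whenever her price is at most $1$ the reachable states are those she would face as a truthful low bidder. At higher prices a low bidder's guarantee is zero. The deviation therefore yields at least $k-1$ times the low bidder's expected guarantee. Apply truthfulness, average over the others' valuations, and sum over bidders. ∎

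### 5.2 The Optimal Loss

*Proof of Theorem 2.* Let $\ell$ be $\mathrm{OPT}$ minus the least reachable welfare. At a typical profile, (4) and $x_{\rm hi}+x_{\rm lo}\le m$ imply that every reachable $x$ satisfies
$$\ell+2\ge m-x_{\rm lo}\qquad\text{and}\qquad \ell+2\ge\#\{i\text{ high}:x_i=0\}+x_{\rm hi}.\tag{5}$$
Typical profiles have $\mathrm{OPT}=(2+o(1))m$. It therefore suffices to prove
$$\mathbb E[\ell\mid\text{typical}]\ge(2-o(1))\sqrt m.$$

We may assume that this expectation is at most $2\sqrt m$. By (5) and $G_{\rm hi}\le m$, we have $\mathbb E[G_{\rm hi}]=O(\sqrt m)$. Lemma 8 and Markov's inequality then give $G_{\rm lo}\le m^{3/4}$ with probability $1-o(1)$. Fix a typical profile and coins for which this holds. It remains to show $\ell\ge(2-o(1))\sqrt m$, and we may assume $\ell\le2\sqrt m$.

*The market must be oversubscribed.* By (5), both $D_{\rm lo}$ and $S$ are at least $m-\ell-2$. Lemma 1 gives $D_{\rm lo}\le G_{\rm lo}+n_{\rm lo}(D-S)^+$. Hence
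$$\Delta:=\min\{1,(D-S)^+\}=1-o(1).$$

*High bidders have little total demand.* Serving them first gives $x_{\rm hi}=\min\{D_{\rm hi},S\}$. Since $\ell+2<S$ for large $m$, inequality (5) forces $D_{\rm hi}\le\ell+2<S$.

*Many high bidders can be excluded.* Let $\kappa$ be the largest number such that the $\kappa$ smallest demands of high bidders sum to at most $\Delta$. Give these bidders nothing, and serve the other high bidders in full. Since $D_{\rm hi}\le S\le D-\Delta$, this extends to a reachable state. By (5),
$$\ell+2\ge\kappa+D_{\rm hi}-1.$$
In particular, $\kappa<n_{\rm hi}$. The $\kappa+1$ smallest demands sum to more than $\Delta$, and to at most $(\kappa+1)D_{\rm hi}/n_{\rm hi}$. By the AM–GM inequality,
$$\ell+4\ge(\kappa+1)+D_{\rm hi}\ge2\sqrt{\Delta\, n_{\rm hi}}=(2-o(1))\sqrt m.\qquad∎$$

### 5.3 The Three-Quarters Barrier

**Lemma 9.** *For a profitable mechanism that is truthful in dominant strategies, consider a reachable state that serves high bidders first. In this state,*
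$$\mathbb E\Big[\sum_{i\text{ low}}\min\{x_i,1\}\Big]\le m/2+o(m).$$

The proof is in Appendix A. Without a subsidy, each of a buyer's competitors might decline to trade, so excess demand no longer removes her incentive to misreport.

*Proof of Theorem 3.* For a determinate mechanism, Lemma 8 reads $\mathbb E[x_{\rm hi}]\ge(1-1/k)\mathbb E[x_{\rm lo}]$. The same inequality holds for an auctioneer, since truthfulness makes each bidder's expected allocation non-decreasing in her valuation [10]. As $x_{\rm hi}+x_{\rm lo}\le m$, we obtain $\mathbb E[x_{\rm lo}]\le m/2+o(m)$.

Use this bound in case (a), and Lemma 9 in case (b). By (4), the expected welfare is at most $3m/2+o(m)$. Typical profiles have probability $1-o(1)$ and satisfy $\mathrm{OPT}\ge2m-1$. One of them therefore has ratio at most $3/4+o(1)$. ∎

## 6 Beyond Fully Conservative Agents

Call an agent *$\eta$-optimistic* if she evaluates constraints by $1-\eta$ times her worst reachable utility plus $\eta$ times her best. This is the Hurwicz, or $\alpha$-maxmin, criterion; see [6]. The bound for auctioneers in Theorem 3 does not depend on $\eta$. The next theorem thus shows that the manager keeps an advantage for all sufficiently small $\eta$ and $\theta$.

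**Theorem 4.** *Suppose that budgets are public and all agents are $\eta$-optimistic, for a known $\eta\in[0,1]$. There is a randomized, ex post truthful and profitable mechanism with expected ratio $1-O(\sqrt\eta+\theta^{1/7})$ on $\theta$-large markets.*

We set prices by sampling, as in [13]. Occasionally the manager opens a balanced market in which buyers with small limits are compensated.

Let $\varepsilon=\max\{\sqrt\eta,\theta^{1/7}\}$ and $\beta=\varepsilon^2$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise closing the market satisfies the theorem. The orders $y_i(t)$ are those of Section 4, with this $\varepsilon$.

**Algorithm 2 (Oversubscription with Compensation).**

1. Put each agent in a sample $A$ independently with probability $\beta$. Let $t$ be the largest integer with $\sum_{i\in A}y_i(t)\ge0$. If $E=0$ or no largest integer exists, close the market.
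2. Among agents outside $A$, let $\mathcal B$ contain those with $b_i\ge q\tau_i(t)$, who may buy at $\lambda_i=q\tau_i(t)$. Let $\mathcal S$ contain those with $b_i<\tau_i(t)$, who may sell at $\lambda_i=\tau_i(t)$. Nobody else trades.
3. For $i\in\mathcal B$, put $c_i=\min\{E,B_i/\lambda_i\}$. Let $C=\sum_{\mathcal B}c_i$, $\bar D=\sum_{\mathcal B}y_i(t)$ and $\bar S=\sum_{\mathcal S}\gamma_i$. If $C=0$ or $\bar S=0$, close the market.
4. Put $Q=\min\{\bar D,\bar S\}$ and $\varphi=\min\{1,\bar S/(\varepsilon C)\}$. For $i\in\mathcal B$, put $\rho_i=y_i(t)Q/\bar D$ and $a_i=\min\{\rho_i,(Q-E)^+\}$.
5. *Main branch, with probability $\varepsilon/(\varepsilon+\eta)$.* The buying limits are $\rho_i$. The selling limits are proportional to $\gamma_i$ and total $(Q-E)^+$.
6. *Compensation branch, otherwise.* The buying limits are $\varepsilon(\varphi c_i-a_i)$. The selling limits are proportional to $\gamma_i$ and have the same total as the buying limits.

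**Lemma 10.** *Algorithm 2 is well defined, profitable, and ex post truthful for $\eta$-optimistic agents.*

*Proof.* For $i\in\mathcal B$ we have $\varepsilon c_i\le y_i(t)\le c_i$. Hence $\bar D\ge\varepsilon C>0$ and $Q/\bar D\le\varphi$, which gives $a_i\le\rho_i\le\varphi c_i$. In both branches, the buying limits are therefore nonnegative and affordable, and the selling limits total at most $\bar S$. Buying prices are at least $p_t$ and selling prices are at most $p_t$, so the mechanism is profitable.

Fix the sample, and let the others be truthful. An agent outside $A$ cannot affect $t$. She can have positive utility only if her report puts her in $\mathcal B$ and $v_i\ge q\tau_i(t)$, or puts her in $\mathcal S$ and $v_i<\tau_i(t)$. In either case, the truthful report puts her in the same set. It remains to compare reports within a set.

All reports that put her in $\mathcal S$ produce the same constraints. In $\mathcal B$, her worst purchase in the main branch is $0$ by Lemma 1, and her best is $a_i$. The compensation branch has a unique reachable state. Her expected utility is thus
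$$(v_i-\lambda_i)\left[\frac{\varepsilon}{\varepsilon+\eta}\,\eta a_i+\frac{\eta}{\varepsilon+\eta}\,\varepsilon(\varphi c_i-a_i)\right]=(v_i-\lambda_i)\,\frac{\varepsilon\eta\,\varphi c_i}{\varepsilon+\eta}.$$
This value, like the closing rule in Step 3, is the same for all reports that put her in $\mathcal B$. ∎

**Lemma 11.** *On a $\theta$-large market, Algorithm 2 has expected welfare $(1-O(\varepsilon))\,\mathrm{OPT}$.*

The proof is in Appendix B. Lemmas 10 and 11 together prove Theorem 4.

## 7 Conclusion

With conservative agents, a manager who leaves the order of trades open can make a large market asymptotically efficient, which no truthful auctioneer can do. The optimal loss is $(1+o(1))\sqrt\theta$. It can be attained profitably under ex post truthfulness, and in dominant strategies only with a subsidy.

Two questions remain. We do not know whether Theorem 1 extends to private endowments, where a seller could move the clock by withholding supply. We also do not know the optimal dependence on $\eta$ in Theorem 4, or what is possible when optimism is private.

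## A Omitted Proof in Section 5

### Proof of Lemma 9

For an owner $o$, let $\hat s_o=\min\{l_o,1\}$ if $\lambda_o>0$, and $\hat s_o=0$ otherwise. Then $S\le\sum_o\hat s_o$.

If some $\hat s_o$ is positive, no agent has both price $0$ and a positive buying limit. Indeed, keep the reports and coins fixed, and let every true valuation lie below every positive price. With such an agent present, a positive quantity would be sold at positive prices and bought at price $0$. This contradicts profitability.

For a bidder $i$, let $\hat d_i=\min\{d_i,1\}$, computed at the truthful profile. Fix $i$, an owner $o$, and reports of the other agents taken from the hard family. Now choose the true valuations as follows:

- bidder $i$ has valuation $k$;
- owner $o$ and the other bidders have valuation $\xi$;
- the remaining owners have valuation $1/\xi$.

Fix the coins and either report of $i$. For all sufficiently small $\xi>0$, the supply is exactly $\hat s_o$. No other agent with a positive price has any demand, because the bidders are unwilling and the owners have no money. By the previous paragraph, the guarantee of $i$ is then the minimum of her demand and $\hat s_o$.

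In the limit $\xi\to0$, reporting $k$ therefore gives her at most $k\hat d_i$, evaluated at the profile where she is high. Reporting $1$ gives her at least
$$(k-1)\min\{d_i,\hat s_o\}\ge(k-1)\hat d_i\hat s_o,$$
evaluated at the profile where she is low. Utilities are at most $km$, so bounded convergence lets us pass to the limit in the dominant-strategy inequality.

Let $\hat D_{\rm hi}$ and $\hat D_{\rm lo}$ be the group sums of $\hat d_i$. Averaging over $o$ and the others' reports, and summing over $i$, gives
$$\mathbb E[\hat D_{\rm hi}]\ge(1-1/k)\,\mathbb E[\hat D_{\rm lo}S/m]\ge\mathbb E[\hat D_{\rm lo}S/m]-1.\tag{6}$$

Return to truthful profiles, and put
$$\alpha=\hat D_{\rm hi}/m,\qquad \omega=\min\{\hat D_{\rm lo},(S-\hat D_{\rm hi})^+\}/m.$$
When high bidders are served first, $\sum_{i\text{ low}}\min\{x_i,1\}\le m\omega$. We claim that
$$2\omega\le1+\hat D_{\rm lo}S/m^2-\alpha+(\alpha-1)^+.\tag{7}$$
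This is clear if $\omega=0$. Otherwise $\omega+\alpha\le S/m\le1$ and $\hat D_{\rm lo}S/m^2\ge\omega(\omega+\alpha)$. The claim then follows from
$$1+\omega(\omega+\alpha)-\alpha-2\omega=(1-\omega)(1-\omega-\alpha)\ge0.$$

Finally, $\mathbb E[(\alpha-1)^+]\le\mathbb E[(n_{\rm hi}-m)^+]/m=o(1)$. Taking expectations in (7) and using (6) gives $\mathbb E[\omega]\le1/2+o(1)$. ∎

## B Omitted Proof in Section 6

### Proof of Lemma 11

If $E=0$ or all budgets vanish, the market closes, which is optimal. Otherwise, let $t^*$, $p$ and $z$ be produced by Algorithm 1 on the whole market, with the same $\varepsilon$. We show that the main branch stays close to $z$. Note that $E=\theta L\le\beta L$.

**The sample.** Let $Y(u)=\sum_iy_i(u)$ and $Y_A(u)=\sum_{i\in A}y_i(u)$. Both are non-increasing. They are nonnegative for sufficiently negative $u$, and $Y(u)=-L$ for large $u$. Consecutive values of $Y$ differ by at most $2E$.

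The variable $Y_A(u)$ has mean $\beta Y(u)$ and variance at most
$$\beta E\,\|y(u)\|_1\le\beta E\,(|Y(u)|+2L).$$
Suppose $|Y(u)|\ge\beta L$. By Chebyshev's inequality, $Y_A(u)$ has the same strict sign as $Y(u)$, except with probability at most $3\theta/\beta^3\le3\varepsilon$.

Apply this at the first $u$ with $Y(u)\le-\beta L$, and at the last $u$ with $Y(u)\ge\beta L$, if there is one. Outside the exceptional events, the time $t$ of Algorithm 2 exists and satisfies
$$-\beta L<Y(t)\le\beta L+2E.\tag{8}$$
Since $\|z\|_1\le3L$, Chebyshev's inequality also gives
$$\sum_{i\in A}|z_i|\le4\beta L,\tag{9}$$
except with probability at most $3\theta/\beta$. The compensation branch has probability at most $\eta/\varepsilon\le\varepsilon$. So with probability $1-O(\varepsilon)$, both (8) and (9) hold and that branch is not taken. Assume this event from now on.

**Distance from the plan.** The vectors $z$ and $y(t^*)$ differ in one coordinate, by at most $2E$. Hence $|Y(t^*)|\le3E$. All coordinates of $y$ are non-increasing, so
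$$\|y(t)-z\|_1\le|Y(t)-Y(t^*)|+2E=O(\beta L).$$
By (9), $\sum_{i\in A}|y_i(t)|=O(\beta L)$. By (8), it follows that $|\bar D-\bar S|=O(\beta L)$.

Any reachable $x$ lies coordinatewise between $0$ and $y(t)$, and has volume at least $\min\{\bar D,\bar S\}-E$. This also holds if Step 3 closes the market, because then $\min\{\bar D,\bar S\}=0$. Therefore
$$\|x-y(t)\|_1\le\sum_{i\in A}|y_i(t)|+|\bar D-\bar S|+2E=O(\beta L),$$
and consequently $\|x-z\|_1=O(\beta L)$.

**Welfare.** Agents with $v_i<\tau_i(t)$ have $y_i(t)=-\gamma_i$, so their values of $\gamma_i+x_i$ total $O(\beta L)$. For the remaining agents, these values total $L-O(\beta L)\ge L/2$. Each remaining agent satisfies $w_i(x_i)\ge(p_t/q)(\gamma_i+x_i)$, since she sells nothing and buys only within her budget, at a price between $p_t$ and $v_i$. As $\mathrm{MLW}(x)\le\mathrm{OPT}$, we get $p_t=O(\mathrm{OPT}/L)$.

Lemma 7 gives $p=O(\mathrm{OPT}/L)$, so the constant of Lemma 6 is $K=O(\mathrm{OPT}/(\varepsilon L))$. For every agent,
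$$w_i(z_i)-w_i(x_i)\le\max\{K,p_t\}\,|z_i-x_i|.$$
This is trivial if $x_i\ge z_i$, and it is Lemma 6 if $0\le x_i<z_i$. If $x_i<0$, it holds because $w_i$ has slope at most $v_i<p_t$.

Summing and applying Lemma 7 gives
$$\mathrm{MLW}(x)\ge\mathrm{MLW}(z)-O(\beta/\varepsilon)\,\mathrm{OPT}\ge(1-O(\varepsilon))\,\mathrm{OPT}.$$
Welfare is nonnegative on the excluded event, so the lemma follows. ∎
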